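# The Regret Cost of Smooth Delivery for Memoryless Budget Pacing in Guaranteed Display Advertising

Claude

*Autonomous unpublished manuscript*

## Abstract

Guaranteed display (GD) campaigns are expected to receive their impressions evenly, and even delivery costs value. RCPacing manages this trade-off with per-campaign dual mirror descent in percentile space and probabilistic throttling. This paper determines how far such designs can go. We call a policy *memoryless* if, within each reporting period, every campaign's price is a nondecreasing function of its own delivery count, and its throttle is Lipschitz in the score. We study homogeneous markets (symmetric targeting, independent beta scores, at most half of the traffic sold) in the limit of many long periods.

Let $u$ be the unsmoothness index in units of sampling noise. Up to a constant factor in $u$ and a logarithmic factor in regret, the least memoryless regret per campaign and period is the reciprocal of the $u^2$-quantile of the spectrum of the normalized dual Hessian. Unrestricted policies pay only the average of the reciprocal eigenvalues, capped at that value. On a ring of $M$ campaigns with $2/\sqrt M\le u\le1/6$, the two optima are $\Theta(u^{-4})$ and $\Theta(u^{-2})$, a gap that reaches order $M$. On this ring, one moving average per campaign gives $O(u^{-3})$, and logarithmically many give $O(u^{-2}\log^4(1/u))$.

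## 1 Introduction

A GD contract commits a publisher to a fixed number of targeted impressions. Advertisers also want those impressions spread evenly over time. Dai et al. (2023) measure this with an *unsmoothness index* (UI) and propose RCPacing to control it. Their method combines a percentile transformation, a modified Itakura–Saito divergence and several throttles. They state an $O(\sqrt T)$ regret bound, which carries no smoothness requirement, and study the trade-off with UI experimentally.

It is natural to ask whether a better transformation, divergence or throttle would improve that trade-off. A lower bound faces two challenges:

- **The design space is large.** Price functions may be nonlinear, arbitrarily steep, time-varying and different for every campaign.
- **Campaigns interact.** Raising one price mostly moves impressions to competitors, so a single-campaign analysis misses the main effect.

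Our contributions, all for homogeneous markets and many long periods, are as follows:

- We prove a regret lower bound for every memoryless policy at a given UI. Dual gradient descent matches it up to a logarithmic factor and a constant factor in UI (Theorem 1).
- We characterize the optimum over all online policies to the same accuracy (Theorem 2).
- We exhibit a ring market on which the two optima have different exponents. There, no transformation, divergence or Lipschitz throttle within the memoryless class improves on constant-step dual descent by more than a constant factor (Theorem 3).
- We show that momentum gives a polynomial improvement on this market, and that momentum at several time scales is optimal up to logarithms (Theorem 3).

## 2 Related Work

Balseiro, Lu and Mirrokni (2020) introduced dual mirror descent for online allocation, and Xu et al. (2015) studied score-dependent throttling. Bray (2019) proved logarithmic regret bounds for continuous values without a smoothness target. Intermediate delivery targets are treated by Bhalgat, Feldman and Mirrokni (2012) and by Hssaine, Topaloglu and van Ryzin (2024). Braverman et al. (2026) give tight adversarial bounds against experts who follow a pacing schedule. None of these works separates per-campaign pacing from coordinated pacing at equal smoothness.

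Balseiro et al. (2022) analyze dual-based PID controllers. They observe that momentum helps in experiments, although their strongest bound is for the controller without it. Theorem 3 proves a benefit of momentum once smoothness is required.

The closest lower bounds come from network control and load balancing. Bamieh et al. (2012) and Tegling et al. (2017) bound the variance attainable by linear, spatially invariant local feedback on tori. For balanced allocation on a cycle, Bansal and Feldheim (2022) obtain a polylogarithmic gap with a nonlocal rule. Okechukwu (2026) shows that local monotone rules leave a square-root gap because influence spreads diffusively. Our ring example reflects the same phenomenon. However, that model has no scores, and its feedback is limited by the one choice available per ball. Here the feedback is nonlinear and time-varying, its gain is limited only by the regret it causes, and the bound is matched on every homogeneous market.

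The proofs borrow four ideas:

- the $H^{-1}$ estimate for monotone diffusions (Brezis 1971; Pierre and Schmitt 1997);
- the control of Fisher information by drift energy (Föllmer 1986);
- exchangeable pairs (Stein 1986);
- filters with geometrically spaced poles (Oustaloup et al. 2000).

## 3 Preliminaries

### 3.1 Problem Formulation

There are $M$ campaigns and $K$ reporting periods of $n$ impressions each, so $T=Kn$. Impressions are i.i.d. Each has a set $S$ of eligible campaigns and a score $v_j$ for each $j\in S$. The decision $x\in\{0,e_1,\dots,e_M\}$ assigns the impression to at most one eligible campaign and earns $v^\top x$. Each campaign has budget $\lfloor\rho T\rfloor$. Regret is the expected hindsight optimum minus the expected reward.

Let $N=n\rho$, and let $N_{kj}$ be the delivery to campaign $j$ in period $k$. The index of Dai et al. is

$$\mathrm{UI}=\frac1M\sum_{j=1}^M\sqrt{\frac1K\sum_{k=1}^K(N_{kj}-N)^2}.$$

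Fix the market. A class of policies *attains* $(r,u)$ if it contains a sequence of policies, with $n,K\to\infty$, such that

$$\limsup\frac{\mathrm{Regret}}{KM}\le r,\qquad \limsup\frac{\mathbb E\,\mathrm{UI}}{\sqrt N}\le u.$$

Fixed optimal prices give $u=\sqrt{1-\rho}$, so a small $u$ requires active cancellation of sampling noise. Let $r_{\rm all}(u)$ be the infimum of the values $r$ attained by online policies. Policies may know the market. Our lower bounds hold for any growth of $n$ and $K$. Our upper bounds let $K$ grow quickly relative to $n$.

### 3.2 Dual Mirror Descent and Memoryless Policies

A *throttled pricing* policy chooses prices $\alpha_j\in[0,1]$ and throttles $\pi_j:[0,1]\to[0,1]$ before seeing each impression. An eligible campaign passes with probability $\pi_j(v_j)$. The passing campaign with the largest positive $v_j-\alpha_j$ wins.

Let $\alpha^*$ be the optimal price, defined in Section 4.1. The policy is *memoryless* if two conditions hold.

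1. Within a period, $\alpha_j$ is a nondecreasing function of campaign $j$'s delivery count in that period. The function may change with the campaign and with time. All these functions are chosen at the start of the period, using any information then available. The count may be read at predetermined refresh times that are $o(n)$ apart.
2. Each $\pi_j$ is $\kappa$-Lipschitz on $[\alpha^*/2,1]$, with $\kappa$ independent of $n$ and $K$. Subject to this, throttles may depend on the entire history of all campaigns.

Let $r_{\rm mem}(u)$ be the corresponding infimum. Some regularity of throttles is needed, since a step function would act as a second price with arbitrary memory.

Suppose RCPacing's percentile maps are uniformly Lipschitz on $[\alpha^*/2,1]$. Updated once per reporting period, RCPacing is then memoryless with all its modules included.

Its mirror-descent core is also memoryless when refreshed every $o(n)$ impressions, with the maps refitted between periods. Indeed, a separable mirror step makes $h_j'(\bar\alpha_j)$ affine in the campaign's own count, where $h_j$ is the reference function and $\bar\alpha_j$ the percentile price. Throttles and emergency control may remain active. Gradient clipping or step-by-step projection *inside* a period can add memory and is not covered.

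## 4 Motivation

### 4.1 Assumptions

Define

$$\Psi(\alpha)=\mathbb E\max\Big(0,\max_{j\in S}(v_j-\alpha_j)\Big).$$

Then $q(\alpha)=-\nabla\Psi(\alpha)$ is the vector of winning probabilities without throttling. A market is *homogeneous* if it satisfies the following.

- **Beta scores.** Given $S$, the scores are independent $\mathrm{Beta}(\beta_1,\beta_2)$ with $\beta_1,\beta_2\ge2$. Write $f$ for the density and $F$ for the distribution function.
- **Symmetric targeting.** The law of $S$ is invariant under a transitive group of permutations of the campaigns.
- **Binding budgets.** We have $q(\alpha^*\mathbf1)=\rho\mathbf1$ for some $\alpha^*\in(0,1)$, and $0<M\rho\le1/2$.

Since $f$ is Lipschitz, $\nabla^2\Psi$ is bounded and Lipschitz. Put $L=\nabla^2\Psi(\alpha^*\mathbf1)/\rho$. Its off-diagonal entries and its common row sum are

$$L_{jk}=-\frac1\rho\,\mathbb E\Big[1_{\{j,k\in S\}}\int_{\alpha^*}^1f^2F^{|S|-2}\Big],\qquad w_0=\frac{f(\alpha^*)}\rho\,\mathbb E\big[1_{\{j\in S\}}F(\alpha^*)^{|S|-1}\big]>0.$$

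The diagonal of $L$ is a constant $d$, and its eigenvalues satisfy $0<\lambda_1\le\dots\le\lambda_M\le2d$. For $\delta\in(0,1]$ define

$$\mu_\delta=\lambda_{\lceil\delta M\rceil},\qquad H_\delta=\frac1M\sum_{i=1}^M\frac1{\max(\lambda_i,\mu_\delta)}.$$

### 4.2 Motivation

This subsection is heuristic. Along an eigenvector with eigenvalue $\lambda$, cancelling one unit of noise costs about $1/\lambda$. To reach $u^2\approx\delta$, a policy must cancel the noise in all but a $\delta$ fraction of the directions. A coordinated policy therefore pays about $H_\delta$.

Dual descent uses one gain for all directions. The slowest direction it must control requires a gain of about $1/\mu_\delta$. It then pays about that much in every faster direction too, because prices chase noise that needs little correction. The main work of this paper is to show that nonlinear, time-varying price functions and throttles cannot avoid this cost.

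## 5 The Regret Cost of Smooth Delivery

### 5.1 Memoryless Policies

**Theorem 1.** In every homogeneous market and for every $\delta\in(0,1]$,

$$r_{\rm mem}\big(\sqrt\delta/6\big)\ge\frac{2^{-28}}{\mu_\delta},\qquad r_{\rm mem}\big(\sqrt{2\delta}\big)\le\frac{1+\ln(1+1/\delta)}{2\mu_\delta}.$$

The constant does not depend on $M$, the market or $\kappa$.

The lower bound has two parts. First, low regret bounds the average slope of the price functions at the counts actually visited. Second, a monotone rule with a small average slope barely responds to noise in the slow eigendirections.

### 5.2 Unrestricted Policies

**Theorem 2.** In every homogeneous market and for every $\delta\in(0,1]$,

$$r_{\rm all}\big(\sqrt\delta/6\big)\ge\frac{H_\delta}{64},\qquad r_{\rm all}\big(\sqrt{2\delta}\big)\le\frac{H_\delta}2\ln(1+1/\delta).$$

Note that $H_\delta\ge\max(\delta,1/M)/\mu_\delta$. Up to the constant factor in $u$, memoryless policies therefore lose at most a factor $O(\min(M,1/\delta)\ln(1+1/\delta))$. The next section shows that this is tight apart from the logarithm.

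## 6 Results on a Ring Market

Arrange the campaigns in a cycle, as with overlapping audience segments. With probability $1/2$ an impression has no eligible campaign. Otherwise $S$ is a uniformly random adjacent pair. Scores are $\mathrm{Beta}(2,2)$, and the budgets are such that $\alpha^*=1/M$.

**Theorem 3.** In the ring market, for $2/\sqrt M\le u\le1/6$, the following bounds hold with absolute constants.

| Policy class | Least regret per campaign and period |
|---|---|
| Memoryless | $\Theta(u^{-4})$ |
| Per-campaign, one moving average | $O(u^{-3})$ |
| Per-campaign, $O(\log(1/u))$ moving averages | $O(u^{-2}\log^4(1/u))$ |
| All online policies | $\Theta(u^{-2})$ |

The first rate is attained by constant-step dual gradient descent, restarted each period. The second row uses the proportional–integral update of Balseiro et al. (2022), in summed form. In both middle rows, a campaign uses only its own delivery history within a period. Every construction also spends a vanishing fraction of periods at fixed prices, to remove bias from the total delivery.

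At $u=2/\sqrt M$, memoryless policies lose a factor of order $M$.

## 7 Conclusion

In homogeneous markets, memoryless pacing pays in every direction the cost of the slowest direction it must control. On the ring, redesigning the percentile map, the divergence or the throttle cannot change the resulting exponent, while a small amount of memory does.

The results are asymptotic, and the constants are not optimized. We do not treat heterogeneous or drifting markets, or nonmonotone price functions. The two middle rows of Theorem 3 are upper bounds only.

## Appendix: Theoretical Proof

Constants $c,C>0$ may depend on the market, on $\kappa$ and on a bound for the expected loss of a period, but not on $n$ or $K$. They do not enter the constants of the theorems. We write $\|y\|_L^2=y^\top Ly$.

### Definition 1

Let $x^*$ be the unthrottled decision at prices $\alpha^*\mathbf1$. The *loss* of a decision $x$ is $(v-\alpha^*\mathbf1)^\top(x^*-x)\ge0$.

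An impression is *$j$-solo* if $j\in S$ and all its other scores are below $\alpha^*/2$. This event has positive probability, and $v_j$ has density $f$ conditionally on it.

### Definition 2

The covariance of $x^*$ is $\rho\Sigma$, where $\Sigma=I-\rho\mathbf1\mathbf1^\top$. This matrix commutes with $L$ and satisfies $I/2\preceq\Sigma\preceq I$.

Let $\Pi_\lambda$ project onto the eigenvectors of $L$ with eigenvalue at most $\lambda$, and let $\nu(\lambda)=\operatorname{tr}\Pi_\lambda/M$. By symmetry, $\Pi_\lambda\Sigma$ has a constant diagonal, lying in $[\nu(\lambda)/2,\nu(\lambda)]$.

For one period and $t\in[0,1]$, put

$$X(t)=\frac1{\sqrt N}\sum_{i\le nt}(x_i-\rho\mathbf1),\qquad W(t)=\frac1{\sqrt N}\sum_{i\le nt}(x_i^*-\rho\mathbf1),$$

$$\Gamma_n(\lambda)=\mathbb E\langle\Pi_\lambda W(1),\,W(1)-X(1)\rangle.$$

Thus $\Gamma_n$ measures how much slow noise is cancelled. Let $\ell_i$ be the conditional expected loss of impression $i$ given the past, and let $\mathcal R_n=\sum_{i\le n}\mathbb E\ell_i$.

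### Lemma 1

Every policy satisfies

$$\mathbb E[\text{total loss}]-C\le\mathrm{Regret}\le\mathbb E[\text{total loss}]+\mathbb E[\text{undelivered budget}].$$

**Proof.** The reward equals a policy-independent quantity, minus the total loss, minus $\alpha^*$ times the undelivered budget. It suffices to find an offline allocation for which the last two terms have bounded expectation.

Start from $x^*$, whose excess delivery $Z_j$ to campaign $j$ satisfies $\mathbb EZ_j^4\le CT^2$. Put $b_0=\min(\alpha^*,1-\alpha^*)/3$. Let $b_j$ be the least $b\le b_0$ such that each of $[\alpha^*-b,\alpha^*)$ and $(\alpha^*,\alpha^*+b]$ contains the scores of at least $|Z_j|$ $j$-solo impressions. Set $b_j=1$ if there is no such $b$.

If $b_j<1$, drop or add $|Z_j|$ of these impressions. Otherwise drop any excess and leave any deficit undelivered. Different campaigns use disjoint impressions, and the total cost is at most $\sum_j|Z_j|b_j$.

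For $b\le b_0$, each interval receives a binomial number of impressions with mean at least $cTb$. Markov's and Chernoff's inequalities give $\Pr(b_j>b)\le C(Tb^2)^{-2}$. Hence $\mathbb Eb_j^2\le C/T$, and Cauchy–Schwarz finishes the proof. ∎

### Lemma 2

Consider one impression with expected loss $\ell$, and let $p=\mathbb Ex$.

(a) For any policy, $\Pr(x\ne x^*)\le C\sqrt\ell$ and $\|p-\rho\mathbf1\|_{L^{-1}}^2\le2\rho\ell+C\ell^{3/2}$.

(b) For throttled pricing with $\kappa$-Lipschitz throttles, put $z=\alpha-\alpha^*\mathbf1$ and $\sigma=1/(2\beta_2+4)$. Then

$$|z|^2\le C\ell,\qquad |p-\rho\mathbf1+\rho Lz|\le C\ell^{1/2+\sigma}.$$

Consequently there is $\ell_0>0$ such that $\ell\le\ell_0$ implies $\|p-\rho\mathbf1\|_{L^{-1}}^2\le4\rho\ell$ and, in case (b), $\rho\|z\|_L^2\le4\ell$.

**Proof.** (a) The *margin* of an impression is the least loss of a feasible decision other than $x^*$. Since $f$ is bounded, the margin is at most $\gamma$ with probability at most $C\gamma$. Thus $\Pr(x\ne x^*)\le C\gamma+\ell/\gamma$. Take $\gamma=\sqrt\ell$.

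For any $y\in\mathbb R^M$, the definition of $\Psi$ and Taylor's theorem give

$$\ell\ge\Psi(\alpha^*\mathbf1)-\Psi(\alpha^*\mathbf1+y)-y^\top p\ge-y^\top(p-\rho\mathbf1)-\tfrac\rho2\|y\|_L^2-C|y|^3.$$

Take $y=-L^{-1}(p-\rho\mathbf1)/\rho$, which is $O(\sqrt\ell)$.

(b) We may assume that $\ell$ is small. Let $\epsilon$ be the maximum of $1-\pi_j(v)$ over $j$ and $v\in[\alpha^*,1]$. Some campaign is rejected with probability at least $\epsilon/2$ on a subinterval of $[\alpha^*,1]$ of length $c\epsilon$. On the middle third of that interval, $(v-\alpha^*)f(v)\ge c\epsilon^{\beta_2}$. Solo impressions therefore give $\ell\ge c\epsilon^{\beta_2+2}$. Hence $\epsilon\le C\ell^{2\sigma}\le1/2$.

If $z_j>0$, campaign $j$ never wins a $j$-solo impression with $v_j-\alpha^*\in[z_j/4,z_j/2]$. This gives $\ell\ge cz_j^2$.

If $z_j<0$, put $b=\min(|z_j|,\alpha^*/2,1/(4\kappa))$. On a $j$-solo impression with $\alpha^*-v_j\in(b/2,b)$, campaign $j$ passes with probability at least $1/4$. Some campaign then wins, at a loss of at least $b/2$. Again $\ell\ge cz_j^2$.

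Finally, take $\gamma=\ell^{1/2-\sigma}\ge2|z|$. If the margin exceeds $\gamma$, the unthrottled decision at prices $\alpha$ is $x^*$. Throttling then changes it on an event of probability at most $\ell/\gamma$. The remaining impressions have probability at most $C\gamma$, and their unthrottled winner is rejected with probability at most $\epsilon+\kappa|z|$. So $|p-q(\alpha)|\le C\ell^{1/2+\sigma}$. Combine this with $q(\alpha)=\rho\mathbf1-\rho Lz+O(|z|^2)$. ∎

### Lemma 3

Every one-period policy satisfies $\mathbb E|X(1)-W(1)|^2\le C(1+\mathcal R_n)$. Now consider a sequence of policies with $n\to\infty$ and $\mathcal R_n\to\mathcal R<\infty$.

(a) There are processes $A(t)=\int_0^ta$ with $\mathbb E\int_0^1\|a\|_L^2\le4\mathcal R_n$ such that $\sup_t|X-W+LA|\to0$ in probability.

(b) Along a subsequence, the runs can be coupled with a pair $(B,\bar A)$ so that $(W,A)\to(B,\bar A)$ uniformly in probability. Here $B$ is a Brownian motion with covariance $\Sigma$ in the joint filtration, and $\bar A(t)=\int_0^t\bar a$ with $\mathbb E\int_0^1\|\bar a\|_L^2\le4\mathcal R$.

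(c) In the setting of Lemma 2(b), let $P(t)=\sqrt N(\alpha_i-\alpha^*\mathbf1)$ for $t\in[(i-1)/n,i/n)$. Then $\mathbb E\int_0^1|P|^2\le C\mathcal R_n$ and $\mathbb E\int_0^1|P-a|\to0$.

**Proof.** Let $p_i$ be the conditional mean of $x_i$. By Lemma 2(a), the drift of $X-W$ has total size at most $CN^{-1/2}\sum_i\sqrt{\ell_i}\le C(\sum_i\ell_i)^{1/2}$. Its martingale part has second moment at most

$$\frac2N\sum_i\Pr(x_i\ne x_i^*)\le C\min\big(1,\sqrt{\mathcal R_n/n}\big).$$

This proves the first claim.

(a) On step $i$, set

$$a=-\sqrt N\rho^{-1}L^{-1}(p_i-\rho\mathbf1)\,1_{\{\ell_i\le\ell_0\}}.$$

Lemma 2 gives $\|a\|_L^2\le4n\ell_i$. When $\ell_i\le\ell_0$, the drift of $X$ on that step is $-La/n$. The other steps number at most $\mathcal R_n/\ell_0$ in expectation, and each has drift $O(N^{-1/2})$. The martingale part vanishes by Doob's inequality.

(b) The energy bound makes $A$ tight, and Donsker's theorem applies to $W$. Future increments of $W$ are independent of the past, and this passes to the limit. Energy is lower semicontinuous. Skorokhod's representation theorem gives the coupling.

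(c) Lemma 2(b) gives the first bound. It also gives

$$\mathbb E\int_0^1|P-a|\le Cn^{-1/2}\sum_i\mathbb E\ell_i^{1/2+\sigma}=O(n^{-\sigma}).\qquad∎$$

### Lemma 4

In Lemma 3(b), let $Y(t)$ be $B(t)-L\bar A(t)$ plus one independent $\mathcal N(0,\Sigma/n)$ vector. Let $p_t$ be the density of $Y(t)$, and let $I_j(t)=\int(\partial_jp_t)^2/p_t$. Then

$$\int_0^1t\sum_jI_j(t)\,dt\le4M+128d\mathcal R.$$

**Proof.** This is Föllmer's argument. The process $Z=\Sigma^{-1/2}Y$ has identity diffusion matrix. Its drift $b$ satisfies $\mathbb E\int|b|^2\le2\cdot2d\cdot4\mathcal R=16d\mathcal R$.

Let $\tilde p_t$ be the density of $Z(t)$, and let $\gamma_t$ be that of $\mathcal N(0,(t+1/n)I)$. Put $J(t)=\mathbb E|\nabla\log(\tilde p_t/\gamma_t)(Z(t))|^2$. The Fokker–Planck equation gives

$$\frac d{dt}\mathrm{KL}(\tilde p_t\|\gamma_t)=-\frac J2+\mathbb E\big[b^\top\nabla\log(\tilde p_t/\gamma_t)(Z(t))\big]\le-\frac J4+\mathbb E|b|^2.$$

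The calculation is justified because $\tilde p_t$ is a Gaussian convolution of a law with bounded second moment. It is therefore smooth and positive, with bounded Fisher information and a logarithm of at most quadratic growth.

The divergence starts at zero and stays nonnegative, so $\int_0^1J\le64d\mathcal R$. Expanding $J$ and integrating by parts gives $\mathbb E|\nabla\log\tilde p_t(Z(t))|^2\le J+2M/t$. Changing coordinates back multiplies the Fisher information by at most $2$. ∎

### Definition 3

For a memoryless rule, condition on the information available at the start of the period. Then

$$P_j(t)=\phi_{t,j}(\hat X_j(t)),$$

where each $\phi_{t,j}:\mathbb R\to\mathbb R$ is deterministic and nondecreasing, and $\hat X$ is $X$ at the last refresh. The limit of $X$ is continuous, so $\sup_t|\hat X-Y|\to0$ in probability.

Let $\phi^\Lambda$ denote $\phi$ clipped to $[-\Lambda,\Lambda]$. Put

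$$G(\mathcal R)=32\sqrt{\mathcal R(\mathcal R+M/d)}.$$

### Lemma 5 (low regret bounds the slope)

For memoryless rules, along the subsequence of Lemma 3 and for fixed $\Lambda,w>0$,

$$\limsup_n\sum_j\int_0^1t\,\mathbb E\big[\phi^\Lambda_{t,j}(\hat X_j+tw)-\phi^\Lambda_{t,j}(\hat X_j-tw)\big]\,dt\le2wG(\mathcal R)+C\Lambda w^2.$$

**Proof.** Let $p'$ be $p_t$ shifted by $ze_j$. Then $\|\sqrt{p'}-\sqrt{p_t}\|_2\le|z|\sqrt{I_j}/2$ and $\|p'-p_t\|_1\le|z|\sqrt{I_j}$. Also

$$p'-p_t=2\sqrt{p_t}\,(\sqrt{p'}-\sqrt{p_t})+(\sqrt{p'}-\sqrt{p_t})^2.$$

Hence, for bounded $\psi$,

$$|\mathbb E\psi(Y+ze_j)-\mathbb E\psi(Y)|\le|z|\sqrt{I_j\,\mathbb E\psi(Y)^2}+\tfrac14z^2I_j\sup|\psi|.\tag{1}$$

We first replace $\hat X$ by $Y$. Monotonicity and the $L^1$ bound give, for all $z$ and all $\epsilon>0$,

$$\mathbb E\big|\phi^\Lambda_{t,j}(\hat X_j+z)-\phi^\Lambda_{t,j}(Y_j+z)\big|\le2\Lambda\Pr(|\hat X_j-Y_j|>\epsilon)+2\Lambda\min\big(1,\epsilon\sqrt{I_j}\big).$$

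By Lemma 4, $\int_0^1\min(1,\epsilon\sqrt{I_j})\,dt\le\epsilon+C\sqrt\epsilon$. So the replacement changes our integrals by $o(1)$.

Now take $\psi_j(y)=(L\phi_t^\Lambda(y))_j/d$, where $\phi^\Lambda_t$ acts coordinatewise. Because each price depends only on its own count, **$\psi_j(y)-\phi^\Lambda_{t,j}(y_j)$ does not depend on $y_j$.** Moreover $|\psi_j|\le2\Lambda$ and $\sum_j\psi_j^2\le(2/d)\|\phi_t^\Lambda\|_L^2$.

Clipping does not increase the form

$$\|y\|_L^2=w_0|y|^2+\sum_{j<k}|L_{jk}|(y_j-y_k)^2.$$

By Lemma 2, $\|\phi^\Lambda_t(\hat X)\|_L^2\le4n\ell_i$ whenever $\ell_i\le\ell_0$. The other steps occupy expected time $O(1/n)$. Using the replacement bound again,

$$\limsup_n\int_0^1\sum_j\mathbb E\psi_j(Y)^2\,dt\le8\mathcal R/d.$$

Apply (1) to $\psi_j$ with $z=\pm tw$. Lemma 4 and Cauchy–Schwarz bound the first-order terms by

$$2w\sqrt{(4M+128d\mathcal R)\cdot8\mathcal R/d}\le2wG(\mathcal R).$$

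The second-order terms sum to at most $C\Lambda w^2$. ∎

### Lemma 6 (linear controllers)

Consider a controller that restarts each period and keeps moving averages $\dot Z_k=X-\epsilon_kZ_k$, with $Z_k(0)=0$ and Euler steps of size $1/n$. It posts prices $\alpha^*\mathbf1+a/\sqrt N$, clipped to $[0,1]$, where

$$a=g(t,L)X+\sum_kb_kZ_k$$

and $g$ is continuous in $t$. Run the same controller, with gain $g(t,\lambda)$, on the scalar system $dy=-\lambda a\,dt+d\beta$, $y(0)=0$, where $\beta$ is standard Brownian motion. Put

$$V(\lambda)=\mathbb Ey(1)^2,\qquad R(\lambda)=\frac\lambda2\,\mathbb E\int_0^1a^2\,dt.$$

Then, with a vanishing fraction of fixed-price periods and a budget stop, the controller attains

$$r=\frac1M\sum_iR(\lambda_i),\qquad u^2=\frac1M\sum_iV(\lambda_i).$$

It is memoryless if there are no moving averages and $g\ge0$ does not depend on $L$.

**Proof.** We use the standard diffusion approximation (Ethier and Kurtz 1986, Theorem 7.4.1). A chain with vanishing jumps converges in law to the solution of a well-posed stochastic differential equation if its rescaled drift and covariance converge locally uniformly to those of the equation.

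Here the limit is $dX=-La\,dt+dB$. The drift has linear growth, so Gronwall's inequality bounds fourth moments. The loss of one impression is

$$\ell=\Psi(\alpha^*\mathbf1)-\Psi(\alpha)-(\alpha-\alpha^*\mathbf1)^\top q(\alpha).$$

Hence $n\ell\to\|a\|_L^2/2$ and $n\ell\le C|a|^2$. Diagonalizing $L$ and $\Sigma\preceq I$ together gives

$$\limsup\mathcal R_n\le\sum_iR(\lambda_i),\qquad\limsup\mathbb E|X(1)|^2\le\sum_iV(\lambda_i).$$

It remains to meet the budgets. We have $m_n=\mathbb EX(1)\to0$. Put $\theta_n=|m_n|^{1/2}+1/n$. In each period, independently with probability $\theta_n$, use fixed prices solving

$$q(\alpha)=\rho\mathbf1-\frac{(1-\theta_n)\sqrt N}{\theta_nn}\,m_n.$$

By the inverse function theorem, such prices exist within $o(N^{-1/2})$ of $\alpha^*\mathbf1$. These periods do not affect the limits above. All periods are now i.i.d., with mean delivery exactly $N$ per campaign.

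Stop serving when any budget is exhausted. For fixed $n$, Doob's inequality shows that the expected number of affected periods and the expected undelivered budget are $O(\sqrt K)$. Let $K$ grow quickly enough. Lemma 1 then gives $r$, and Jensen's inequality gives $u$. ∎

### Proposition 1 (memoryless rules barely cancel slow noise)

Fix $\lambda\ge\lambda_1$ and write $\nu=\nu(\lambda)$. Any sequence of one-period memoryless rules with $n\to\infty$ and $\mathcal R_n\to\mathcal R<\infty$ satisfies

$$\limsup_n\Gamma_n(\lambda)\le\Phi(\mathcal R):=4\nu\sqrt{\lambda M\,G(\mathcal R)}.$$

**Proof.** Pass to a subsequence that realizes the limit superior and to which Lemma 3 applies. Put $D(t)=\int_0^tP$ and $\xi=\Pi_\lambda B(1)$. Then

$$\hat X=B-LD+\mathcal E,\qquad\sup_t|\mathcal E|\to0\text{ in probability}.$$

The vectors $W(1)-X(1)$ and $D(1)$ are bounded in $L^2$, and $W(1)$ is bounded in $L^4$. Therefore $\Gamma_n=\mathbb E\langle\xi,LD(1)\rangle+o(1)$.

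*Step 1: tails of the prices.* Put $o_j(t)=(|P_j(t)|-\Lambda)^+$. Pass to a further subsequence along which $|P_j(t)|$, at uniformly random $j$ and $t$, converges in law to some $\chi$. Lemma 3(c) gives uniform integrability and $\mathbb E\chi^2<\infty$. Hence

$$\tau(\Lambda):=\lim_n\mathbb E\int_0^1\sum_jo_j\,dt=M\,\mathbb E(\chi-\Lambda)^+=o(1/\Lambda)\quad\text{as }\Lambda\to\infty.\tag{2}$$

*Step 2: an exchangeable pair.* The process $B(t)-t\xi$ is independent of $\xi$. Let $\tilde\xi$ be a copy of $\xi$ independent of the whole run. For small $\theta>0$, put

$$\xi'=\xi\cos\theta+\tilde\xi\sin\theta,\qquad\zeta(t)=t(\xi'-\xi),\qquad B'=B+\zeta.$$

Generate a second run from $B'$, conditionally independently, using the conditional law of the first run given $B$. Denote its quantities by primes.

The two runs are exchangeable, and $\mathbb E[\xi'\mid\text{first run}]=\xi\cos\theta$. With $Z=D'-D$ and $\eta^2=2(1-\cos\theta)$, this gives

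$$\eta^2\,\mathbb E\langle\xi,LD(1)\rangle=\mathbb E\langle\xi'-\xi,LZ(1)\rangle,\qquad\mathbb E\|\xi'-\xi\|_L^2\le\eta^2\lambda\nu M.\tag{3}$$

*Step 3: monotonicity.* Let $\Delta=\hat X'-\hat X=\zeta-LZ+\mathcal E'-\mathcal E$. Since $\dot Z=P'-P$,

$$\tfrac12\|Z(1)\|_L^2=\int_0^1\langle\zeta-\Delta,P'-P\rangle\,dt+\int_0^1\langle\mathcal E'-\mathcal E,P'-P\rangle\,dt.$$

The last integral tends to zero in probability.

The difference $P_j'-P_j$ is zero or has the sign of $\Delta_j$. So $(\zeta_j-\Delta_j)(P_j'-P_j)$ can be positive only when $\Delta_j$ lies between $0$ and $\zeta_j$. The first integral is therefore at most

$$Q=\sum_j\int_0^1|\zeta_j|\Big[\phi^\Lambda_{t,j}(\hat X_j+|\zeta_j|)-\phi^\Lambda_{t,j}(\hat X_j-|\zeta_j|)+o_j+o_j'\Big]dt.$$

It follows that $(\|Z(1)\|_L-\sqrt{2Q})^+$ tends to zero in probability. It is also bounded in $L^2$, so it contributes $o(1)$ to (3).

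*Step 4: bounding $Q$.* Let $\Omega$ be the event that $\|\xi\|_\infty$ and $\|\xi'\|_\infty$ are at most $\sqrt\nu/\theta$. Its complement has probability at most $4Me^{-1/(2\theta^2)}$. By Hölder's inequality, the complement contributes $o(\theta^2)$ to (3), uniformly in $n$.

On $\Omega$ we have $|\zeta_j|\le tw_j$, where $w_j=\theta(|\tilde\xi_j|+\sqrt\nu)$. The variables $w_j$ are identically distributed and independent of the first run. They satisfy $\mathbb Ew_j^2\le4\theta^2\nu$.

Apply Lemma 5, integrated over their common law by the reverse Fatou lemma. By exchangeability, the terms $o'_j$ contribute the same amount as the terms $o_j$. We obtain

$$\limsup_n\mathbb E[Q;\Omega]\le8\theta^2\nu G(\mathcal R)+C\Lambda\theta^3+C\theta\,\tau(\Lambda).$$

Cauchy–Schwarz in (3) now yields

$$\eta^2\limsup_n\Gamma_n\le\eta\sqrt{\lambda\nu M}\,\sqrt{16\theta^2\nu G(\mathcal R)+C\Lambda\theta^3+C\theta\,\tau(\Lambda)}+o(\theta^2).$$

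Set $\Lambda=\epsilon/\theta$ and divide by $\eta^2$. Let $\theta\to0$, using (2) and $\eta/\theta\to1$. Then let $\epsilon\to0$. ∎

### Proposition 2 (smooth policies must cancel slow noise)

Suppose a sequence of policies attains $(r,u)$ with $r<\infty$ and $u\le\sqrt\delta/6$. Define $\mathcal R_n$ and $\Gamma_n$ for a uniformly random period. Then $\limsup\mathcal R_n\le Mr$, and

$$\liminf_n\Gamma_n(\lambda)\ge\nu(\lambda)M/4\quad\text{for every }\lambda\ge\mu_\delta.$$

**Proof.** The first claim follows from Lemma 1.

Write $\nu=\nu(\lambda)\ge\delta$, and let $\xi_k$ be $\Pi_\lambda W(1)$ in period $k$. These vectors are i.i.d. with bounded fourth moments. Hence, with probability tending to one, $K^{-1}\sum_k\xi_{kj}^2\le2\nu$ for every $j$. On this event, Cauchy–Schwarz over periods gives

$$\frac1K\sum_k\langle\xi_k,X_k(1)\rangle\le\sqrt{2\nu}\,M\,\frac{\mathrm{UI}}{\sqrt N}.$$

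The complement contributes $o(1)$ in expectation, by Hölder's inequality and the $L^2$ bound of Lemma 3. Since $\mathbb E|\xi_k|^2\ge\nu M/2$,

$$\liminf_n\Gamma_n\ge\nu M/2-\sqrt{2\nu}\,Mu\ge\nu M/4.\qquad∎$$

### Proof of Theorem 1

*Lower bound.* Take $\lambda=\mu_\delta$, and fix $\kappa$ and the refresh times of the policies. We claim that there are $\epsilon_n\to0$ such that every one-period memoryless rule satisfies

$$\Gamma_n\le\Phi(\mathcal R_n)+\epsilon_n(1+\mathcal R_n).$$

Otherwise some sequence violates this with a fixed $\epsilon>0$. Lemma 3 gives $|\Gamma_n|\le C\sqrt{1+\mathcal R_n}$, so its losses are bounded. A subsequence with convergent losses then contradicts Proposition 1.

Average the inequality over the period and the preceding history. The function $\Phi$ is increasing and concave. Jensen's inequality and Proposition 2 therefore give $\nu(\lambda)M/4\le\Phi(Mr)$. Using $\lambda\le2d$, this becomes

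$$2^{-26}\le\lambda^2r(r+1/d)\le\lambda r(\lambda r+2).$$

Hence $\lambda r\ge2^{-28}$.

*Upper bound.* Put $\tau=1+\delta-t$ and use the gain $g=1/(\mu_\delta\tau)$ in Lemma 6. For $k=\lambda/\mu_\delta$, the variance $s(t)=\mathbb Ey(t)^2$ solves $s'=1-2ks/\tau$.

If $k\ge1$, comparison with the solution $\tau/(2k-1)$ gives $s\le\tau/k$. Thus $V\le\delta$ and $R\le\ln(1+1/\delta)/(2\mu_\delta)$.

Fewer than $\delta M$ eigenvalues have $k<1$. For these, $s\le1$, so $V\le1$ and $R\le1/(2\mu_\delta\delta)$. Averaging over the eigenvalues proves the claim. ∎

### Proof of Theorem 2

*Lower bound.* Apply Lemma 3(a) to a random period, along a subsequence on which $\mathcal R_n$ converges. It gives

$$\Gamma_n(\lambda)\le\sqrt{\nu(\lambda)M}\,\big(\mathbb E|\Pi_\lambda LA(1)|^2\big)^{1/2}+o(1).$$

By Proposition 2, $\liminf\mathbb E|\Pi_\lambda LA(1)|^2\ge\nu(\lambda)M/16$ for $\lambda\ge\mu_\delta$. The spectral decomposition gives

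$$4\mathcal R_n\ge\mathbb E\|A(1)\|_L^2=\int_0^\infty\lambda^{-2}\,\mathbb E|\Pi_\lambda LA(1)|^2\,d\lambda.$$

By Fatou's lemma,

$$4Mr\ge\frac M{16}\int_{\mu_\delta}^\infty\frac{\nu(\lambda)}{\lambda^2}\,d\lambda=\frac{MH_\delta}{16}.$$

*Upper bound.* Use $g=1/(\lambda\tau)$ for $\lambda\ge\mu_\delta$, and $g=0$ otherwise. The preceding calculation with $k=1$ gives $V\le\delta$ and $R\le\ln(1+1/\delta)/(2\lambda)$ in the controlled directions. The other directions, fewer than $\delta M$, have $V=1$ and $R=0$. ∎

### Proof of Theorem 3

In this proof all implied constants are absolute. Here $\rho=(1-F(\alpha^*)^2)/(2M)$. The eigenvalues of $L$ are $w_0+4w\sin^2(\pi i/M)$ for $-M/2<i\le M/2$, where

$$w=\frac{\int_{\alpha^*}^1f^2}{1-F(\alpha^*)^2}\in\Big[\frac35,\frac85\Big],\qquad w_0=\frac{2f(\alpha^*)F(\alpha^*)}{1-F(\alpha^*)^2}\le\frac{48}{M^3}.$$

The eigenvalue with index $i$ thus lies between $(i/M)^2$ and $48/M^3+64(i/M)^2$.

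*Lower bounds.* Take $\delta=36u^2$. Then $\mu_\delta\le65\delta^2$ and $H_\delta\ge\delta/\mu_\delta$. Theorems 1 and 2 give $r_{\rm mem}(u)=\Omega(u^{-4})$ and $r_{\rm all}(u)=\Omega(u^{-2})$.

*Upper bounds.* For nonincreasing $\chi\ge0$,

$$\frac1M\sum_i\chi(\lambda_i)\le\frac{\chi(0)}M+2\int_0^1\chi(z^2)\,dz.\tag{4}$$

Put $s=C_0/u$ for a large absolute constant $C_0$. Then $1/M\le u^2/4=O(s^{-2})$. For each controller below, (4) bounds the average of $V$ by $1/M+O(s^{-2})$, which is at most $u^2$ when $C_0$ is large. Lemma 6 then applies.

**Memoryless.** The constant gain $g=s^4$ gives $V\le\min(1,1/(s^4\lambda))$ and $R\le s^4/4$.

**Unrestricted.** Take $g=1/(s^{-4}+\lambda(1-t))$. Then $d(gy)=g\,d\beta$, so

$$V=\frac1{1+s^4\lambda},\qquad R\le\frac{\ln(1+s^4\lambda)}{2\lambda}.$$

By (4), $r=O(s^2)$.

**Moving averages.** Take constant coefficients $g,b_k\ge0$ and $\epsilon_k>0$, and put $c(z)=g+\sum_kb_k/(z+\epsilon_k)$. Let $y$, $a$ and $z_k$ now denote the responses to a unit impulse. Then

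$$\hat y(z)=\frac1{z+\lambda c(z)},\qquad\hat a=c\,\hat y,\qquad V=\int_0^1y^2,\qquad R\le\frac\lambda2\int_0^1a^2.$$

The responses decay exponentially, because $z+\lambda c(z)$ has positive real part when $\operatorname{Re}z\ge0$. The energy $y^2+\lambda\sum_kb_kz_k^2$ starts at $1$ and is nonincreasing. In particular $V\le1$.

*One average.* Take $c(z)=s^3+s^5/(z+s)$. A stable response with transform $(p_1z+p_0)/(z^2+q_1z+q_0)$ has squared $L^2$ norm $(p_1^2+p_0^2/q_0)/(2q_1)$. This gives

$$V\le\frac1{2(s+\lambda s^3)}+\frac1{2\lambda s^4},\qquad R\le\frac{s^3}4+\frac{s^5}{4(s+\lambda s^3)}.$$

Together with $V\le1$ and (4), these bounds give the required average of $V$ and $r=O(s^3)$.

*Several averages.* Put $b=s^4\ln^4s$ and $m=\lceil\log_2(6\sqrt b)\rceil$. Take

$$c(z)=\frac b{z+1}+\frac bm\sum_{k=1}^m\frac1{z+2^k}.$$

The weights sum to $2b$. The energy bound and Cauchy–Schwarz give $a^2\le2b/\lambda$, so $R\le b$.

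Let $\omega_0=\sqrt{\lambda b}$, and suppose $\omega_0\ge1$. Since $\lambda\le9$, some $k\in\{1,\dots,m\}$ satisfies $2\omega_0\le2^k<4\omega_0$. That term alone gives

$$\lambda\operatorname{Re}c(i\omega)\ge\frac{\omega_0}{8m}\quad\text{for }|\omega|\le2\omega_0.$$

Parseval's identity gives

$$\frac1{2\pi}\int\lambda\operatorname{Re}c(i\omega)\,|\hat y(i\omega)|^2\,d\omega=\lambda\int_0^\infty ya=-\int_0^\infty yy'=\frac12.$$

The integrand is nonnegative, so the band $|\omega|\le2\omega_0$ contributes at most $4m/\omega_0$ to $\int_0^\infty y^2$. Outside the band, $\lambda|c|\le\min(\omega_0,|\omega|/2)$ and hence $|\hat y|\le2/|\omega|$. Therefore $\int_0^\infty y^2\le5m/\omega_0$.

Inside the band, use $\lambda\hat a=1-i\omega\hat y$. Outside it, use $|\lambda\hat a|\le\omega_0|\hat y|$. Together these give $\lambda^2\int_0^\infty a^2\le42m\omega_0$. So for every eigenvalue, including those with $\omega_0<1$,

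$$\max(V,\,R/b)\le\min\Big(1,\frac{21m}{\sqrt{\lambda b}}\Big).$$

By (4), the right side has average at most $1/M+O(m\ln b/\sqrt b)=1/M+O(s^{-2})$. Hence $r=O(b/s^2)=O(s^2\ln^4s)$, using $m+1=O(\log s)$ moving averages per campaign. ∎
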